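# A Short Proof of the 2k/(k+1)-Approximation by Simple Evolutionary Algorithms for Makespan Scheduling

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Gunia showed that randomized local search (RLS) and the (1+1)EA find a $2k/(k+1)$-approximation of the minimum makespan on a constant number $k$ of identical machines in expected pseudo-polynomial time. We give a short, self-contained proof based on a single move, which sends the second largest job of a fullest machine to an emptiest one. The proof also removes the processing times from the bounds. For $n$ jobs and constant $k$, both heuristics need $O(n^k)$ generations in expectation when the fitness is the makespan. With Gunia's lexicographic fitness function, RLS needs at most $3k^3n^2$ generations in expectation, for every $k\ge2$.

**Categories and Subject Descriptors:** F.2.2 Nonnumerical Algorithms and Problems: Sequencing and scheduling

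**General Terms:** Algorithms, Theory

**Keywords:** Evolutionary algorithms, local search, makespan, runtime analysis

## 1. INTRODUCTION

Scheduling $n$ jobs on $k$ identical machines with minimum makespan has long served as a test case for approximation methods. Graham's list scheduling achieves the ratio $2-1/k$ [5], and Hochbaum and Shmoys found a polynomial time approximation scheme [7]. For local search, Finn and Horowitz [3] proved the ratio $2k/(k+1)$ for schedules that no move of a single job improves, and Schuurman and Vredeveld [9] showed that this is tight. Brucker, Hurink and Werner [1] bounded the number of improving moves of such a local search. Randomized search heuristics need a separate analysis, because they also accept moves that leave the makespan unchanged.

Witt [12] began this analysis with two machines, where RLS and the (1+1)EA reach the ratio $4/3$ in expected time $O(n^2)$. Parameterized [10] and dynamic [8] variants for two machines followed. The extension to a constant number of machines is due to Gunia [6]. Let $w$ be the total processing time and $w_n$ the smallest one. His main result is that the ratio $2k/(k+1)$ is reached within an expected number of

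- $O(wn^{2k-2}/w_n)$ generations by both heuristics, if the fitness is the makespan [6, Theorem 1];
- $O(wn/w_n)$ generations by RLS, if sorted load vectors are compared lexicographically [6, Theorem 2].

His proofs bound a "critical volume" for each machine and split into cases according to the largest job. Large jobs must first be separated and, for the second bound, kept in place during a phase. We know of no other proof for $k\ge 3$.

We prove the bounds $O(n^k)$ and $O(n^2)$, respectively, for constant $k$. Since $w/w_n\ge n$, they imply both of Gunia's bounds. The argument needs no critical volumes, no case distinction on the instance and no separation of large jobs.

Several ingredients are borrowed. Moving a job from a fullest to an emptiest machine, and the averaging that yields the ratio, go back to [3]. Waiting for a short run of such moves is Gunia's use of fitness levels [6, 11]. Averaging over the movable jobs to guarantee progress appears in the two-machine analyses [12, 8]. Convex potentials are standard in load balancing [2, 4]. What we add is the choice of the second largest job and the two counting arguments built on it.

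We use the terminology of [6]. Jobs are *objects* with real volumes $w_1\ge\dots\ge w_n>0$, and machines are *bins* $B_1,\dots,B_k$ with $k\ge2$. A search point $x\in\{1,\dots,k\}^n$ puts object $i$ into bin $B_{x_i}$. We write $w_x(B)$ for the total volume in bin $B$, and $f(x):=\max_j w_x(B_j)$ for the makespan.

**Definition 1. [(1+1)EA]** Start from a uniformly random $x$. In each *generation*, form an offspring $x'$ by sending every object, independently with probability $1/n$, to a uniformly random other bin. The offspring replaces $x$ unless its fitness is worse.

**Definition 2. [RLS]** Proceed as in Definition 1, but form $x'$ by sending exactly one uniformly random object to a uniformly random other bin.

Our bounds hold for every initial search point. Section 2 introduces the move and treats the fitness function $f$. Section 3 treats the lexicographic fitness function, and Section 4 concludes.

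## 2. DEFINITIONS AND METHODOLOGY

**Definition 3. [$c$-approximation]** Let $f_{\min}$ be the minimum of $f$. A search point $x$ with $f(x)\le c\cdot f_{\min}$ is a *$c$-approximation*.

Multiplying all volumes by a positive constant does not affect the heuristics. We may therefore assume throughout that $f_{\min}=(k+1)/k$. The $2k/(k+1)$-approximations are then exactly the points with $f(x)\le2$. From $w\le kf_{\min}$ and $w_1\le f_{\min}$ we get

$$w\le k+1\qquad\text{and}\qquad w_1\le 3/2. \tag{1}$$

In these units, a bin above 2 forces another bin below 1. We move an object between two such bins. The second largest object is the right choice, because it is neither tiny nor more than half of its bin.

**Definition 4. [Relief move]** If $f(x)>2$, the *relief move* of $x$ transfers the second largest object of a fullest bin, the *source*, to an emptiest bin, the *target*. Ties are broken by index.

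**Lemma 1.** *Let $L:=f(x)>2$. Then the relief move exists, and*

*(a) the transferred object has volume greater than $1/(2n)$;*

*(b) the source has volume greater than $1$ after the move;*

*(c) the target has volume less than $1$ before the move and less than $L$ after it.*

**Proof.** By (1), the objects of the source other than its largest have total volume at least $L-3/2>1/2$. So a second largest object exists, and its volume $a$ exceeds $1/(2n)$. Being second largest, it has $a\le L/2$. Hence the source keeps at least $L/2>1$.

The other $k-1$ bins together hold $w-L<k-1$, so the target has volume less than 1. After the move it has less than $1+L/2<L$. $\square$

In particular, a relief move never increases $f$, so it is accepted when the fitness is $f$. RLS produces it with probability $1/((k-1)n)\ge 1/(kn)$. The (1+1)EA produces exactly this move with probability $(1-1/n)^{n-1}/((k-1)n)\ge 1/(ekn)$.

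The only probabilistic tool we need is the mean of the geometric distribution. Divide a run into blocks of $r$ generations. Suppose that, until some goal is reached, each block succeeds with probability at least $p$ whatever happened before, and that $s$ successes suffice for the goal. Then

$$\text{the expected number of generations until the goal is at most } rs/p. \tag{2}$$

**Theorem 1.** *For every $k\ge2$ and every instance, RLS and the (1+1)EA with fitness $f$ find a $2k/(k+1)$-approximation within an expected number of at most $k(ekn)^k$ generations. For constant $k$, this is $O(n^k)$.*

**Proof.** Let $x$ be the current search point, with $f(x)>2$, and put
$$\theta:=\max\{2,\ f(x)-1/(2n)\}.$$
We claim that at most $k-1$ consecutive relief moves bring $f$ down to $\theta$ or below.

Call a bin *settled* if its volume lies in $[1,\theta]$, and apply relief moves as long as $f>\theta$. Each move involves two unsettled bins, since the source is above $\theta$ and the target is below 1. The source has volume at most $f(x)$ before the move, so by Lemma 1(a) and (b) it is settled afterwards. Thus every move needs two unsettled bins and reduces their number. There are only $k$ bins, which proves the claim.

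Either heuristic begins a block of $k-1$ generations with exactly these moves with probability at least $(ekn)^{-(k-1)}$. As $f$ never increases, such a block lowers $f$ by at least $1/(2n)$ or ends with $f\le2$. Initially $f\le w\le k+1$, so $2(k-1)n$ such blocks suffice. By (2), the expected number of generations is at most
$$2(k-1)^2n\,(ekn)^{k-1}\le k(ekn)^k. \qquad\square$$

The exponent depends on $k$ because we ask for the relief moves to be consecutive. Under $f$, other accepted moves may unsettle a bin again. The fitness function of the next section lets us keep the progress of a single move.

## 3. WORST-CASE ANALYSIS

Following [6], let $g(x)$ be the vector of bin volumes in non-increasing order. Vectors are compared lexicographically, and smaller is better. The first entry is $f(x)$, so $f$ still never increases during a run. We measure progress by the *deficit*
$$D(x):=\sum_{j=1}^k\max\{0,\ 1-w_x(B_j)\}\ \in[0,k].$$

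**Lemma 2.** *RLS with fitness $g$ accepts every relief move and never increases $D$.*

**Proof.** By Lemma 1, a relief move replaces a maximal entry of $g(x)$ and one other entry by two values below the maximum. It therefore improves $g$.

Now consider any transfer of volume $a$ from a bin of volume $u$ to a bin of volume $v$. If $v+a>u$, then $v+a$ exceeds both old volumes, so $g$ gets worse and the transfer is rejected. Otherwise the new volumes $u-a$ and $v+a$ lie in $[v,u]$ and have the same sum as the old ones. Since $z\mapsto\max\{0,1-z\}$ is convex, $D$ does not increase. $\square$

**Theorem 2.** *For every $k\ge2$ and every instance, RLS with fitness $g$ finds a $2k/(k+1)$-approximation with respect to $f$ within an expected number of at most $3k^3n^2$ generations.*

**Proof.** Since $D$ never increases, the run up to the first point with $f\le2$ consists of two stages, either of which may be empty.

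*Stage 1: $D>1/(2n)$.* An emptiest bin falls short of 1 by at least $D/k>1/(2kn)$. By Lemma 1(a), the relief move reduces this shortfall by more than $1/(2kn)$. By Lemma 1(b), it creates no shortfall at the source. As $D\le k$, the stage contains at most $2k^2n$ relief moves. By (2), its expected length is at most $2k^2n\cdot kn=2k^3n^2$.

*Stage 2: $D\le1/(2n)$.* By (1),
$$\sum_{j=1}^k\max\{0,\ w_x(B_j)-1\}=w-k+D(x)\le 1+\frac1{2n}.$$
So only one bin exceeds 2, and it does so by at most $1/(2n)$. By Lemma 1(a), every relief move in this stage brings its source below 2.

We claim that at most two consecutive relief moves end the stage. If $f>2$ after the first, its target has risen from below 1 to above 2. The transferred object then has volume greater than 1, while the other objects of this bin total less than 1. The second relief move therefore puts an object of volume less than 1 into a bin of volume less than 1. Now no bin exceeds 2, which proves the claim.

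A block of two generations thus ends the stage with probability at least $(kn)^{-2}$. By (2), its expected length is at most $2k^2n^2$. The total is at most $2k^3n^2+2k^2n^2\le3k^3n^2$. $\square$

## 4. CONCLUSIONS

Both of Gunia's $2k/(k+1)$-approximation theorems follow from one move and its three properties in Lemma 1. The resulting bounds do not depend on the volumes, so the pseudo-polynomial factor $w/w_n$ in [6] is unnecessary. For RLS with the lexicographic fitness function, the bound is polynomial even when $k$ is part of the input.

We have not revisited the lower bound in [6], nor its results for three bins under a third fitness function, which include the average-case analysis. We also make no claim that our running times are optimal. In particular, we leave open whether the exponent in Theorem 1 must grow with $k$.
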